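# On the Existence of Consistent Information Estimators in Semiparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang, Zhang and Hua (2008) estimate the efficient Fisher information by the residual sum of squares from a regression of estimated scores. We ask whether the information can always be estimated consistently, by this or any other method, once the parameters can. The answer is no. In a Poisson proportional mean model with an unknown exposure profile, no information estimator is consistent, even on a set of identified parameter values where the profile and the least favorable direction are infinitely differentiable and the information is bounded away from zero. Consistent estimation is also impossible in an interval-censored Cox model with an unknown continuous selection probability.

We then find the missing condition. Consider an identified Borel family of square-integrable densities. The information is consistently estimable in every model built on this family, with scores continuous in its parameter, if and only if that parameter has a shrinking confidence ball whose coverage tends to one at each point. In that case a ridge version of the least-squares estimator is consistent. For closed, bounded, convex families in $L_2$, the condition is equivalent to the existence of a rate of convergence.

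*Key words and phrases.* Cox model, efficient information, interval censoring, Jayne–Rogers theorem, least squares, panel count data, rate of convergence, semiparametric model

## 1. Introduction

For a smooth parametric family, the Fisher information is a continuous function of the parameter. Any consistent estimate of the parameter therefore gives a consistent estimate of the information, however slowly it converges.

In a semiparametric model the efficient information is the value of an infinite-dimensional least-squares problem, and several ways of estimating it are known. Murphy and van der Vaart (1999) use second differences of the profile likelihood. Huang, Zhang and Hua (2008) regress the estimated score for the parameter of interest on the estimated nuisance scores. Related sieve variance estimators are studied by Ackerberg, Chen and Hahn (2012) and Chen and Pouzo (2015). All these results are sufficient conditions for particular estimators. They ask for more than consistency of the nuisance estimate, typically a rate of convergence or an entropy condition.

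The negative results closest to our question concern other goals. Ritov and Bickel (1990) show that a positive information bound may be unattainable by estimators of the parameter. Donoho (1988) rules out nontrivial upper confidence limits for the Fisher information of a density. Canay, Santos and Shaikh (2013) rule out nontrivial tests of completeness. The last two results require error control uniformly over the model, so they leave pointwise consistency open.

In this paper we ask when the efficient information has any pointwise consistent estimator. We show that a consistent nuisance estimate is not enough. What is needed is an *error bar*, that is, a computable bound on the error of the nuisance estimate which tends to zero. An error bar makes the least-squares method consistent in every model with continuous scores. If there is none, some such model defeats every method. We also exhibit the failure in explicit extensions of the two models treated by Huang, Zhang and Hua (2008). We know of no earlier characterization of this kind.

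Our tools come from elsewhere. Topological criteria for consistent estimation and testing go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Our examples alternate between two perturbations, in the manner of Gold (1967) and Devroye and Lugosi (2002). The necessity proof uses a theorem of Jayne and Rogers (1982), whose counterpart in noiseless computation is discussed by Pauly and de Brecht (2014).

Section 2 constructs the estimator, and Section 3 gives the characterization. Section 4 treats the two examples, and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. Least Squares with an Error Bar

Let $X_1,\ldots,X_n$ be independent with law $P_\tau$, where $\tau$ consists of a real parameter $\theta$ and a nuisance parameter. Write $\dot l_1(\tau)$ for the score for $\theta$, and $\dot l_2(\tau)(h)$ for the nuisance score in the direction $h\in\mathcal H$. The efficient information is
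$$
I(\tau)=\inf_{h\in\mathcal H}P_\tau\{\dot l_1(\tau)-\dot l_2(\tau)(h)\}^2 .
$$
For a vector $\theta$, the estimator below can be applied to linear combinations of the components of $\dot l_1$.

Let $(\mathcal T,d)$ be a separable metric space of parameter values. It may be only part of the model, and $I$ always refers to the whole model. An estimator $\hat I_n$ is *consistent* if $\hat I_n\to_p I(\tau)$ under every $\tau\in\mathcal T$. It is *conservative* if $\hat I_n\le I(\tau)+o_p(1)$ under every $\tau\in\mathcal T$.

Huang, Zhang and Hua (2008) work in a setting where
$$
d(\hat\tau_n,\tau)=O_p(r_n^{-1}),\qquad r_n\to\infty, \tag{2.1}
$$
and
$$
n^{1/2}(\hat\theta_n-\theta)\to_d N(0,I(\tau)^{-1}). \tag{2.2}
$$
We read (2.1) as holding at every $\tau\in\mathcal T$ with the same sequence $r_n$.

An *error bar* is a pair of statistics $\hat\tau_n\in\mathcal T$ and $\hat\rho_n\in(0,\infty]$ such that, under every $\tau\in\mathcal T$,
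$$
\hat\rho_n\to_p0\qquad\text{and}\qquad P_\tau\{d(\hat\tau_n,\tau)<\hat\rho_n\}\to1 .
$$
No uniformity in $\tau$ is required. Under (2.1) one may take $\hat\rho_n=r_n^{-1/2}$.

Fix directions $b_1,b_2,\ldots\in\mathcal H$. Put $s_{0,\tau}=\dot l_1(\tau)$ and $s_{j,\tau}=\dot l_2(\tau)(b_j)$, assumed jointly measurable in $\tau$ and the observation. We use two conditions.

(C1) For each $\tau\in\mathcal T$, the infimum defining $I(\tau)$ is unchanged when $h$ is restricted to the linear span of the $b_j$.

(C2) For all $i,j$, as $\tau'\to\tau$ in $\mathcal T$,
$$
P_\tau(s_{j,\tau'}-s_{j,\tau})^2\to0\qquad\text{and}\qquad P_{\tau'}s_{i,\tau'}s_{j,\tau'}\to P_\tau s_{i,\tau}s_{j,\tau}.
$$

Compute $(\hat\tau_n,\hat\rho_n)$ from the first half of the sample, and let $\mathbb P_n$ be the empirical measure of the second half. Define
$$
\hat I_{n,k}=\min_{c\in R^k}\Big[\mathbb P_n\Big(s_{0,\hat\tau_n}-\sum_{j=1}^kc_js_{j,\hat\tau_n}\Big)^2+\frac{|c|^2}{k}\Big]. \tag{2.3}
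$$
Apart from the sample split and the ridge term, this is the estimator of Huang, Zhang and Hua (2008).

The error bar determines how large a sieve can be trusted. Let
$$
A_k(\tau)=(P_\tau s_{i,\tau}s_{j,\tau})_{0\le i,j\le k},\qquad \hat A_k=(\mathbb P_ns_{i,\hat\tau_n}s_{j,\hat\tau_n})_{0\le i,j\le k}.
$$
Let $\hat k_n$ be the largest $k\le n$ such that, in operator norm,
$$
\|\hat A_k-A_k(\tau')\|\le k^{-2}\quad\text{whenever }d(\tau',\hat\tau_n)<\hat\rho_n . \tag{2.4}
$$
Set $\hat k_n=1$ if there is no such $k$.

PROPOSITION 2.1. *If (C1) and (C2) hold and $(\hat\tau_n,\hat\rho_n)$ is an error bar, then $\hat I_{n,\hat k_n}$ is consistent.*

Without an error bar, the method still errs in only one direction, and it can succeed whenever any method does.

PROPOSITION 2.2. *Suppose that (C1) and (C2) hold and that $\hat\tau_n$ is consistent.*

*(i) If $k_n\to\infty$ in probability, then $\hat I_{n,k_n}$ is conservative.*

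*(ii) If some estimator of $I$ is consistent, then so is $\hat I_{n,k_n}$ for some data-dependent $k_n$.*

We also record a standard consequence of subsampling (compare Politis and Romano, 1994). If $I>0$ and some estimator satisfies (2.2) throughout $\mathcal T$, then $I$ is consistently estimable. To see this, compute the estimator on $2L$ disjoint blocks of size $n'$, with $L,n'\to\infty$. The median of the $L$ independent values $(n'/2)^{1/2}|\hat\theta^{(2i)}-\hat\theta^{(2i-1)}|$ converges to $I^{-1/2}$ times the upper standard normal quartile. Thus, whenever $I$ is positive and not consistently estimable, no estimator satisfies (2.2) throughout $\mathcal T$.

## 3. A Necessary and Sufficient Condition

Let $\mathcal E=(Q_\phi:\phi\in\Phi)$ be a family of laws on a countably generated measurable space. It describes the data from which a nuisance parameter $\phi$ is learned. We assume:

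(E) $(\Phi,d)$ is a Borel subset of a complete separable metric space. The map $\phi\mapsto Q_\phi$ is one-to-one, and $\phi\mapsto Q_\phi(B)$ is Borel for each measurable $B$. Each $Q_\phi$ has a density in $L_2(\nu)$, for a fixed probability measure $\nu$.

A *model over* $\mathcal E$ is a semiparametric model together with a set $\mathcal T$ of its parameter values, indexed by $\phi\in\Phi$, with two properties. At the value indexed by $\phi$, a given component of the observation has law $Q_\phi$. Conditions (C1) and (C2) hold for the metric $d$.

Let $B_1,B_2,\ldots$ enumerate an algebra that generates the $\sigma$-field, and put
$$
d_0(Q,Q')^2=\sum_i2^{-i}\{Q(B_i)-Q'(B_i)\}^2 .
$$
We regard $d_0$ as a second metric on $\Phi$.

THEOREM 3.1. *Under (E), the following are equivalent.*

*(a) The parameter $\phi$ has an error bar in $\mathcal E$.*

*(b) In every model over $\mathcal E$, the estimator (2.3) is consistent for a suitable $\hat\tau_n$ and a data-dependent $k$.*

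*(c) In every model over $\mathcal E$, some estimator of $I$ is consistent.*

*(d) $\Phi$ is a countable union of $d_0$-closed sets, on each of which $d_0$-convergence implies $d$-convergence.*

*If they fail, (c) fails in an identified Poisson proportional mean model in which, throughout $\mathcal T$, the information is bounded away from zero and the least favorable direction is a trigonometric polynomial.*

For convex families, the rate assumption (2.1) is itself necessary.

COROLLARY 3.1. *Let $\Phi$ be a closed, bounded, convex set of densities in $L_2(\nu)$, with the $L_2$ metric. Then $\phi$ always has a consistent estimator. However, (a)–(d) hold if and only if $\Phi$ is compact, and this happens if and only if some estimator of $\phi$ satisfies (2.1).*

## 4. Examples

The model used to prove necessity in Theorem 3.1 depends on $\mathcal E$. We now give two fixed models in which the information cannot be estimated.

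### 4.1. Poisson Proportional Mean Model with Unknown Exposure

Let $S$ be a real covariate whose law $G$ has a positive density on $R$. Let $Z$ be a binary treatment with $P(Z=1\mid S)=m(S)$. The function $m$ is known, nonconstant and infinitely differentiable, with values in $(0,1)$. Put
$$
v=E[m(S)\{1-m(S)\}],\qquad \bar m=m-Em(S),\qquad \kappa=\|\bar m\|^2,
$$
where norms of functions of $s$ are taken in $L_2(G)$. Both $v$ and $\kappa$ lie in $(0,1/4]$.

Each subject receives one unit of exposure. It is spread over the study period $[0,1]$ according to an unknown probability density $a(\cdot\mid S)$, called the *profile*. The events are counted once, at the end of the study, and
$$
N\mid Z,S\ \sim\ \text{Poisson}\Big(e^{\theta Z}\int_0^1a(t\mid S)\lambda(t)\,dt\Big). \tag{4.1}
$$
The baseline rate $\lambda$ is unknown, positive and continuous. We also record one time $T$ drawn from $a(\cdot\mid S)$, independent of $(Z,N)$ given $S$.

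The coefficient $\theta$ is easy to estimate. By the central limit theorem,
$$
\log\frac{\sum_iZ_i\{1-m(S_i)\}N_i}{\sum_i(1-Z_i)m(S_i)N_i}
$$
is root-$n$ consistent and asymptotically normal throughout the model.

We ask only for an estimator of $I$ that is consistent when $\theta=0$, $\lambda\equiv1$ and $1/2\le a\le3/2$. Write $(K_ah)(s)=\int_0^1a(t\mid s)h(t)\,dt$. At these parameter values $N$ is Poisson(1) and independent of $(Z,S,T)$. The scores for $\theta$ and $\log\lambda$ are $Z(N-1)$ and $(K_ah)(S)(N-1)$. The scores for $a$ are functions of $(S,T)$ and are orthogonal to both. Hence
$$
I(a)=v+\inf_h\|m-K_ah\|^2\in[v,v+\kappa]. \tag{4.2}
$$
This has the form familiar from instrumental variable regression (Ai and Chen, 2003).

Let $e_k(t)=\sqrt2\cos(k\pi t)$. Conditions (C1) and (C2) hold for the directions $1,e_1,e_2,\ldots$ and the metric of $L_2(dt\times G)$. By Corollary 3.1, $a$ is consistently estimable in this metric.

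Call a profile *regular* if it has the following properties:

- it is infinitely differentiable on $[0,1]\times R$, with values in $[1/2,3/2]$;
- $K_a$ is one-to-one on $L_2[0,1]$;
- the infimum in (4.2) is attained at an infinitely differentiable $h$.

At a regular profile all of $(\theta,\lambda,a)$ is identified. Indeed, $(S,T)$ identifies $a$, the two treatment groups identify $\theta$, and the mean count then identifies $K_a\lambda$.

We shall use profiles of the form
$$
a(t\mid s)=1+\sum_{k\ge1}\epsilon_ke_k(t)f_k(s),\qquad \epsilon_k=2^{-k}/10,\quad |f_k|\le3. \tag{4.3}
$$
These are conditional densities with values in $[1/2,3/2]$. Let $\mathcal A(\mathcal F)$ be the set of those with every $f_k$ in a given class $\mathcal F$.

THEOREM 4.1. *Consider model (4.1) at $\theta=0$ and $\lambda\equiv1$.*

*(i) Let $\hat I_n$ be conservative at every regular profile. Then there are a regular profile with $I\ge v+\kappa/2$ and sample sizes $n_j\to\infty$ such that $\hat I_{n_j}\le v+o_p(1)$ under that profile. In particular, no estimator of $I$ is consistent on the regular profiles.*

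*(ii) Let $\mathcal F$ be a closed, convex, symmetric subset of $L_2(G)$ that consists of functions bounded by 3 and contains a nonzero multiple of $\bar m$. Then $I$ is consistently estimable on $\mathcal A(\mathcal F)$ if and only if $\mathcal F$ is compact. This happens if and only if some estimator of $a$ satisfies (2.1) on $\mathcal A(\mathcal F)$.*

The ratio $\kappa/v$ is arbitrarily large when $m$ is close to a step from 0 to 1. So the error in (i) can be an arbitrarily large factor.

Two small changes restore estimability at these parameter values. First, the profiles that are globally Lipschitz, with unknown constant, form a countable union of compact sets, so Theorem 3.1(d) holds for them.

Second, suppose that another conditionally independent time $T'$ is drawn from each subject's profile. Formula (4.2) is unchanged, but now $\langle K_ab,K_ab'\rangle=E\,b(T)b'(T')$ and $\langle m,K_ab\rangle=E\,Zb(T)$. Symmetrized sample means estimate $A_k$ with error $O_p(kn^{-1/2})$. With $k=\lfloor n^{1/8}\rfloor$, inequality (6.1) below gives consistency without any smoothness of $a$.

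### 4.2. Cox Model for Interval-Censored Data with Sample Selection

Let $W=(S,Z)$, where $S$ is uniform on $[0,1]\cup[2,3]$ and $Z$ is an independent Bernoulli(1/2) variable. A subject is followed up, written $D=1$, with unknown probability $\psi(W)$. For such a subject the event time has cumulative hazard
$$
\Lambda(t)\exp\{\theta Z+\beta(\psi(W))\},
$$
where $\beta$ is an unknown smooth correction for selection with $\beta(1/2)=0$. The event time is interval-censored by two examinations $U<V$, which are independent of all other variables. We observe $(W,D)$ for everyone, and the censored outcome $Y$ when $D=1$.

Take $\theta=0$, $\beta\equiv0$ and a fixed continuous $\Lambda$ with $0<\Lambda(U)<\Lambda(V)<\infty$. Let $r(Y)$ be the score for adding a constant to $\log\Lambda$, and put $c_0=Er^2\in(0,\infty)$. The score for $\theta$ is $DZr$. The nuisance scores are of three kinds: functions of $(W,D)$, products of $D$ with functions of $Y$, and the functions $Dh(\psi(W))r$.

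The variable $D\{Z-E(Z\mid\psi(W))\}r$ is orthogonal to all three kinds. It differs from $DZr$ by an $L_2$ limit of nuisance scores. It is therefore the efficient score, and
$$
I(\psi)=c_0E[\psi(W)\operatorname{var}\{Z\mid\psi(W)\}]. \tag{4.4}
$$
Let $\Psi$ be the class of continuous functions with values in $[1/4,3/4]$ that equal $(s-1)/4$ for $s\in[2,3]$. The subjects with $S\ge2$ already ensure that $I\ge3c_0/64$ on $\Psi$.

THEOREM 4.2. *At the above values of $\theta$, $\beta$ and $\Lambda$, no estimator of $I$ is consistent for all $\psi\in\Psi$.*

## 5. Conclusion and Discussion

Under (C1) and (C2) the efficient information is an infimum of continuous functions. It is therefore upper semicontinuous, but it need not be continuous. A consistent nuisance estimate then guarantees a conservative answer. A sharp answer in all models requires knowing how accurate that estimate is.

Theorem 3.1 concerns all models over a given nuisance family. An individual model may have estimable information without an error bar; this is so whenever (2.2) holds at every point. Our examples each add an unknown function to a model of Huang, Zhang and Hua (2008), and they do not conflict with the results of that paper.

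The failures we construct occur along subsequences that depend on the estimator, so we report no simulations. Rule (2.4) was chosen to make the proof short, and we make no claim about its finite-sample performance.

## 6. Appendix A

This appendix proves the results of Sections 2–4, using Lemma 7.1 and Theorem 7.1 of Appendix B.

**Proof of Propositions 2.1 and 2.2.** Fix the true value $\tau$. Let $F_k(c)$ be the criterion in (2.3) with $(P_\tau,\tau)$ in place of $(\mathbb P_n,\hat\tau_n)$, and let $I_k$ be its minimum. Both $I_k$ and $\hat I_{n,k}$ are nonincreasing in $k$, and $I_k\downarrow I(\tau)$ by (C1).

Conditionally on the first half of the sample, (C2) and Markov's inequality give $\mathbb P_n(s_{j,\hat\tau_n}-s_{j,\tau})^2\to_p0$. By the law of large numbers, $\hat A_k\to_pA_k(\tau)$ for fixed $k$. The ridge term makes the minimum a continuous function of the matrix, so $\hat I_{n,k}\to_pI_k$. Monotonicity in $k$ now gives Proposition 2.2(i).

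For Proposition 2.2(ii), let $\tilde I_n$ be consistent and let $k_n\le n$ minimize $|\hat I_{n,k}-\tilde I_n|$. For every fixed $k$ this minimum is at most $I_k-I(\tau)+o_p(1)$, so it tends to zero in probability.

For Proposition 2.1, suppose that $\|\hat A_k-A_k(\tau)\|\le k^{-2}$. Then the criterion in (2.3) differs from $F_k(c)$ by at most
$$
k^{-2}(1+|c|^2)\le k^{-2}+F_k(c)/k .
$$
Taking minima gives
$$
|\hat I_{n,k}-I_k|\le k^{-2}+I_k/k . \tag{6.1}
$$
The ball in (2.4) shrinks to $\tau$ in probability, and $A_k$ is continuous. Each fixed $k$ therefore satisfies (2.4) with probability tending to one, so $\hat k_n\to_p\infty$. With probability tending to one the ball also contains $\tau$, and then (6.1) holds at $k=\hat k_n$. This proves consistency. ∎

**A calculation for model (4.1).** For a profile (4.3),
$$
K_ah=\int h+\sum_k\epsilon_k\Big(\int he_k\Big)f_k .
$$
So the infimum in (4.2) is the squared distance from $m$ to the span of $1,f_1,f_2,\ldots$.

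Let $\mathcal G_k$ be the space of infinitely differentiable functions that have compact support in $(k,k+1)$ and are orthogonal to $1$ and $m$ in $L_2(G)$. Consider
$$
f_k=\eta_k\bar m+g_k,\qquad 0\le\eta_k\le1,\quad g_k\in\mathcal G_k\setminus\{0\},\quad |g_k|\le2. \tag{6.2}
$$
The resulting profile is infinitely differentiable, because $\epsilon_k$ decreases geometrically and the supports of the $g_k$ are locally finite. Also $\langle K_ah,g_k\rangle=\epsilon_k\|g_k\|^2\int he_k$ and $K_a1=1$, so $K_a$ is one-to-one.

By orthogonality,
$$
\Big\|\bar m-\sum_kc_kf_k\Big\|^2=\kappa\Big(1-\sum_kc_k\eta_k\Big)^2+\sum_kc_k^2\|g_k\|^2 .
$$
Suppose that $R=\sum_k\eta_k^2/\|g_k\|^2$ is finite. Minimizing gives
$$
I(a)=v+\frac{\kappa}{1+\kappa R},\qquad
\xi=Em(S)+\frac{\kappa}{1+\kappa R}\sum_k\frac{\eta_k}{\epsilon_k\|g_k\|^2}\,e_k, \tag{6.3}
$$
where $\xi$ is the minimizer whenever its series converges in $L_2[0,1]$. In particular, the profile is regular if $\eta_k/(\epsilon_k\|g_k\|^2)=O(2^{-k})$.

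**Proof of Theorem 3.1.** Proposition 2.1 shows that (a) implies (b), and (b) clearly implies (c). By Theorem 7.1, it remains to show that (c) yields a consistent test of every nonempty $d$-closed set $F\subset\Phi$.

Put $x(\phi)=\min\{1,d(\phi,F)\}$ and
$$
t_k(\phi)=\big(1-|x(\phi)^{-1}-k|\big)_+,\qquad k\ge1,
$$
with $t_k=0$ on $F$. Each $t_k$ is continuous. At a point outside $F$, at most two of them are nonzero and their sum is one. Fix nonzero $g_k\in\mathcal G_k$ with $|g_k|\le1$. Let $a_\phi$ be the profile given by (4.3) and (6.2) with $\eta_k=\|g_k\|t_k(\phi)$.

Consider the model with parameter $(\theta,\lambda,\phi)$ in which we observe $Y\sim Q_\phi$ and, independently, $(Z,S,N)$ from (4.1) with profile $a_\phi$. It is identified, since $Y$ identifies $\phi$ and $K_{a_\phi}$ is one-to-one. Take $\mathcal T=\{(0,1,\phi):\phi\in\Phi\}$.

On $\mathcal T$ the law of $(Z,S,N)$ does not depend on $\phi$. Any score for $\phi$ at these points is thus a function of $Y$, orthogonal to the scores for $\theta$ and $\lambda$. Hence (4.2) and (C1) hold. The function $K_{a_\phi}e_k=\epsilon_kf_k$ is continuous in $\phi$ for the supremum norm, which gives (C2). So this is a model over $\mathcal E$.

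By (6.3), $I\ge v$ and $\xi$ is a trigonometric polynomial. Moreover, $R=0$ on $F$ and $R\ge1/2$ outside $F$. Therefore
$$
I=v+\kappa\ \text{ on }F,\qquad I\le v+\frac{\kappa}{1+\kappa/2}\ \text{ outside }F.
$$
Comparing a consistent estimator of $I$ with the midpoint of these two values gives a consistent test of $F$. Averaging this test over the known law of the $(Z_i,S_i,N_i)$ gives a randomized test based on $Y_1,\ldots,Y_n$ alone. The last assertion of the theorem follows because no other models were used. ∎

**Proof of Corollary 3.1.** Form the histogram on the partition generated by $B_1,\ldots,B_k$. Its $L_2$ bias tends to zero as $k\to\infty$, by martingale convergence. Its integrated variance is at most $1/(n\min_C\nu(C))$, where the minimum is over cells of positive measure. Letting $k$ grow slowly and projecting onto $\Phi$ gives a consistent estimator.

If $\Phi$ is compact, the identity map from $(\Phi,d_0)$ to $(\Phi,d)$ is uniformly continuous. The construction in Theorem 7.1(ii), with a single piece, then has radius bounded by a deterministic null sequence. This gives (2.1), and (2.1) implies (a).

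Conversely, suppose that (d) holds. The set $\Phi$ is weakly compact, and $d_0$ metrizes its weak topology by Lemma 7.1. By Baire's theorem, one piece in (d) contains a nonempty set $O$ that is weakly open in $\Phi$. Fix $p\in O$, and let $q_\ell\to q$ weakly in $\Phi$. For small $t>0$ the point $(1-t)p+tq$ lies in $O$. The points $(1-t)p+tq_\ell$ eventually lie in $O$ as well, so they converge in norm. Thus $q_\ell\to q$ in norm, and $\Phi$ is compact. ∎

**The induction used for Theorems 4.1 and 4.2.** In both examples, the density of an observation with respect to a fixed probability measure is uniformly bounded and affine in the unknown function. By Lemma 7.1, the probability of any event determined by finitely many observations is continuous under weak $L_2$ convergence of that function.

Let $\hat I_n$ be conservative, and let $v_*$ be a constant. We construct parameters $\tau_0,\tau_1',\tau_1,\tau_2',\ldots$ and sample sizes $n_1<n_2<\cdots$ such that every parameter from $\tau_j'$ onward satisfies
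$$
P_\tau\{\hat I_{n_j}<v_*+2/j\}>1-1/j. \tag{6.4}
$$
Stage $j$ has two moves. The first takes $\tau_{j-1}$ to a point $\tau_j'$ with $I(\tau_j')\le v_*+1/j$. Since $\hat I_n$ is conservative, we can then choose $n_j$ so that (6.4) holds at $\tau_j'$. The second move takes $\tau_j'$ to $\tau_j$.

At each move only finitely many strict inequalities have been imposed. They survive if the move is small enough in the weak topology. If $\tau_j$ converges uniformly to $\tau_\infty$, all of them hold at $\tau_\infty$ with $\ge$ in place of $>$. Then $\hat I_{n_j}\le v_*+o_p(1)$ under $\tau_\infty$. It remains to specify the moves and to bound $I(\tau_\infty)$ from below.

**Proof of Theorem 4.1(i).** Take $v_*=v$ and use profiles of the form (6.2). Start with all $\eta_k=0$ and arbitrary admissible $g_k$.

At stage $j$, choose an index $k$ larger than those used before. Take it so large that no admissible change of $f_k$ disturbs the earlier inequalities. This is possible because such a change moves the profile by at most $6\sqrt2\,\epsilon_k$ in supremum norm.

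There are $\gamma\in(0,1]$ and a weakly null sequence $u_\ell\in\mathcal G_k$ with $|u_\ell|\le1$ and $\|u_\ell\|\ge2\gamma$. To obtain them, take a nonzero smooth $\chi$ with compact support in $(k,k+1)$ and $|\chi|\le1/2$. The functions $\chi(s)\cos(\ell s)$ are weakly null, and their norms tend to $\|\chi\|/\sqrt2$. Their inner products with $1$ and $m$ tend to zero. These inner products can be cancelled by corrections from a fixed space, of dimension at most two, of smooth functions compactly supported in $(k,k+1)$. The corrections tend to zero uniformly.

For the first move, put $\eta_k=2^{-k}\epsilon_k\gamma^2$ and replace $g_k$ by a nonzero $g\in\mathcal G_k$ with $|g|\le\eta_k/j$. Only finitely many of the $\eta$'s are nonzero, so the profile is regular. Also $R\ge j^2$, so $I\le v+1/j$ by (6.3).

For the second move, replace $g$ by $g+u_\ell$ with $\ell$ large. This move is arbitrarily small in the weak topology. Since $\|g\|\le\gamma$, the new $g_k$ has norm at least $\gamma$. Hence $\eta_k/(\epsilon_k\|g_k\|^2)\le2^{-k}$.

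The profiles converge uniformly, and the last inequality holds for every $k$ in the limit. The limit is therefore regular and has $R\le\sum_k2^{-k}\epsilon_k<1$. By (6.3), its information is at least $v+\kappa/2$. ∎

**Proof of Theorem 4.1(ii).** The squared distance between two profiles (4.3) is $\sum_k\epsilon_k^2\|f_k-f_k'\|^2$. Thus $\mathcal A(\mathcal F)$ is closed, bounded and convex, and it is compact exactly when $\mathcal F$ is. Apply Corollary 3.1 to the law of $(S,T)$. It gives the equivalence with (2.1), and it gives a consistent estimator of $I$ when $\mathcal F$ is compact.

Suppose that $\mathcal F$ is not compact. It then contains a sequence $y_\ell$ that converges weakly to some $y\in\mathcal F$, with $\|y_\ell-y\|\ge4\gamma>0$. Put $u_\ell=(y_\ell-y)/4$, which belongs to $\frac12\mathcal F$. For all small $\eta>0$, both $\eta\bar m$ and $\eta\bar m+u_\ell$ belong to $\mathcal F$.

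Take $v_*=v$ and start with all $f_k=0$. The first move at stage $j$ sets $f_j=\eta\bar m$, which gives $I=v$. Here $\eta>0$ is small enough for the induction and also satisfies $\eta^2\kappa/\gamma^2<2^{-j-1}$. The second move sets $f_j=\eta\bar m+u_\ell$.

Let $\Pi$ be the projection onto the span of $1,f_1,\ldots,f_{j-1}$. Adding the final $f_j$ to this span reduces the squared distance from $m$ by
$$
\frac{\langle m-\Pi m,f_j\rangle^2}{\|f_j-\Pi f_j\|^2}.
$$
As $\ell\to\infty$, the numerator has a limit of at most $\eta^2\kappa^2$. The denominator has lower limit at least $\gamma^2$, because $u_\ell$ is weakly null and $\Pi$ has finite rank. For large $\ell$ the reduction is thus less than $2^{-j-1}\kappa$. The squared distance starts at $\kappa$, so the limiting profile has $I\ge v+\kappa/2$. No estimator can therefore be consistent on $\mathcal A(\mathcal F)$. ∎

**Proof of Theorem 4.2.** For $s\in[0,1]$ take $\psi(s,z)=1/2+z\Delta(s)$, where $\Delta$ is continuous with values in $[0,1/4]$. Let $p$ be the Lebesgue measure of $\{\Delta=0\}$.

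On $\{\psi<1/2\}$ the conditional variance in (4.4) is $1/4$, and on $\{\psi>1/2\}$ it is zero. The event $\{\psi=1/2\}$ has mass $1/4$ with $Z=0$ and mass $p/4$ with $Z=1$. Hence
$$
I=c_0\Big\{\frac3{64}+\frac{p}{8(1+p)}\Big\}.
$$

Take $v_*=3c_0/64$ and start from $\Delta=0$. Let $\zeta_j\ge0$ be continuous, with period one and mean one, and nonzero on a fraction at most $2^{-j-1}$ of each period.

The first move at stage $j$ adds to $\Delta$ a small constant $\eta>0$ with $\eta\sup\zeta_j\le2^{-j-2}$. This gives $p=0$ and $I=v_*$. The second move replaces that constant by $\eta\zeta_j(\ell s)$ for a large integer $\ell$. These functions converge weakly to $\eta$, so the move can be made arbitrarily small.

The resulting series converges uniformly to a continuous $\Delta$ with values in $[0,1/4]$ and $p\ge1/2$. The limit therefore has $I\ge v_*+c_0/24$, which contradicts consistency. ∎

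## 7. Appendix B: A General Theorem on Error Bars

Let $\mathcal B_M$ be the set of probability densities whose $L_2(\nu)$ norm is at most $M$.

LEMMA 7.1. *The set $\mathcal B_M$ is $d_0$-compact, and $d_0$ metrizes its weak $L_2$ topology. For each $n$ and each bounded measurable $f$, the map $q\mapsto\int f\,q^{\otimes n}\,d\nu^n$ is continuous on $\mathcal B_M$.*

*Proof.* The indicators of the sets $B_{i_1}\times\cdots\times B_{i_n}$ span a dense subspace of $L_2(\nu^n)$, and $\|q^{\otimes n}\|\le M^n$. So $d_0$-convergence in $\mathcal B_M$ implies weak convergence of every tensor power. Conversely, weak convergence implies $d_0$-convergence. Finally, $\mathcal B_M$ is closed, bounded and convex, hence weakly compact. ∎

We use the following theorem of Jayne and Rogers (1982); see also Kačena, Motto Ros and Semmes (2012).

*Let $\mathcal X$ be an analytic subset of a complete separable metric space, and let $f$ map $\mathcal X$ into a metric space. Suppose that the inverse image of every $F_\sigma$ set is $F_\sigma$ in $\mathcal X$. Then $\mathcal X$ is a countable union of relatively closed sets, on each of which the restriction of $f$ is continuous.*

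A *consistent test* of $F\subset\Phi$ is a sequence of statistics $\delta_n\in[0,1]$ such that $E_\phi\delta_n\to1_F(\phi)$ for every $\phi\in\Phi$.

THEOREM 7.1. *Assume (E).*

*(i) If every $d$-closed subset of $\Phi$ has a consistent test, then condition (d) of Theorem 3.1 holds.*

*(ii) If condition (d) holds, then $\phi$ has an error bar.*

*Proof.* (i) Let $\mathcal X_M$ be the set of densities from $\mathcal E$ that lie in $\mathcal B_M$, with the metric $d_0$. It is analytic, being the intersection of a compact set with the image of a Borel set under a Borel map. Let $f:\mathcal X_M\to(\Phi,d)$ send a density to its parameter.

If $F$ is $d$-closed and $\delta_n$ is a consistent test of $F$, then
$$
f^{-1}(F)=\bigcup_{L}\bigcap_{n\ge L}\{q\in\mathcal X_M:E_q\delta_n\ge1/2\}.
$$
This set is $F_\sigma$ by Lemma 7.1. Taking countable unions shows that the inverse image of every $F_\sigma$ set is $F_\sigma$.

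The Jayne–Rogers theorem now covers $\mathcal X_M$ by countably many relatively closed sets on which $f$ is continuous. Each $\mathcal X_M$ is $d_0$-closed in $\mathcal E$, and these sets cover $\mathcal E$ as $M$ runs through the positive integers. This proves (d).

(ii) Let $\Phi_1,\Phi_2,\ldots$ be the pieces in (d), and let $\mathbb Q_n$ be the empirical measure. Put
$$
C_n=\Big\{\phi:\sum_{i\le n}2^{-i}\{Q_\phi(B_i)-\mathbb Q_n(B_i)\}^2\le n^{-1/2}\Big\}.
$$
By Markov's inequality, $C_n$ contains the true value $\phi_0$ with probability at least $1-n^{-1/2}$. Its $d_0$-diameter is bounded by a deterministic null sequence.

Let $\hat j$ be the first index for which $\Phi_{\hat j}$ meets $C_n$. Let $\hat\phi_n$ be a point of this intersection, and let $\hat\rho_n$ be the $d$-diameter of the intersection plus $1/n$. If $C_n$ is empty, use a fixed point and the radius $1/n$. These choices are measurable because they depend on a statistic with finitely many values.

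Let $j_0$ be the first index with $\phi_0\in\Phi_{j_0}$. The finitely many earlier pieces are at positive $d_0$-distance from $\phi_0$. For large $n$, the event $\phi_0\in C_n$ therefore implies $\hat j=j_0$ and $d(\hat\phi_n,\phi_0)<\hat\rho_n$. On the same event, $C_n\cap\Phi_{j_0}$ lies in a shrinking $d_0$-neighborhood of $\phi_0$ within $\Phi_{j_0}$. By (d), its $d$-diameter tends to zero. Hence $\hat\rho_n\to_p0$. ∎
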